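# Identifying axial symmetry from random projections: a short algebraic proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cholaquidis, Fraiman, Hernández-Banadik and Nagy showed that the axes of symmetry of a non-spherical planar distribution satisfying Carleman's condition are almost surely identified by two independent uniform projections. This paper gives a short proof of their theorem. A false axis would make the slopes of the two directions algebraically dependent over the countable field generated by the moments, and this has probability zero. Under Carleman's condition, the same argument shows that $d$ independent uniform projections suffice in $\mathbb{R}^d$ for every $d\ge 2$, as those authors conjectured. A Gaussian example shows that $d-1$ do not suffice in general.

*Keywords:* axial symmetry, random projections, Cramér–Wold theorem, Carleman condition, algebraic independence

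*2020 MSC:* 62H05, 60E05

## 1. Introduction

Axial symmetry is one of the standard notions of symmetry for multivariate distributions (see, for instance, [13]). In applications such as the analysis of chest radiographs [10], the axis is unknown and has to be found from the data.

Random projections reduce such questions to dimension one. Cuesta-Albertos et al. [7] proved that, under Carleman's condition, two different distributions have equal projections only along a null set of directions. This is enough to test a given transformation, as in Fraiman et al. [8], or a finite list of candidates, as in Cholaquidis et al. [4]. A search over all axes is harder, because each of the uncountably many false axes has its own null set.

Cholaquidis, Fraiman, Hernández-Banadik and Nagy [5, Theorem 1] overcame this difficulty in the plane. Their proof, the only one we know of, starts from a rigidity result: a planar law satisfying Carleman's condition and having infinitely many identical projections is spherical. They deduce that, for a non-spherical law, one direction leaves finitely many candidate axes. They then apply the theorem of [7] to each false candidate and integrate over the sections of the set of bad pairs of directions, whose measurability is checked in the revised version of [5]. The rigidity result fails in $\mathbb{R}^3$, and the case $d>2$ is left there as a conjecture.

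The aim of this paper is to replace that chain of arguments with one observation: a planar axis is described by a single number, and two algebraically independent slopes cannot both be algebraic over a single number. The proof needs neither the rigidity result, nor the finiteness of the set of candidates, nor the theorem of [7]. Its exceptional set is a countable union of zero sets of polynomials, fixed before any axis is considered, so no question of measurability arises. Spherical laws need not be excluded. With $d-1$ numbers describing the axis, the same argument proves the conjecture of [5], again under Carleman's condition.

Both ingredients have precedents. Treating projected moments as polynomials in the direction is the method of [7] and [5]. The principle that $r+1$ generic tests suffice for a family with $r$ parameters appears, for analytic families, in Sontag [14, Theorem 1] (see also [15]) and in the finite witness theorem of Amir et al. [1]. It is related to the correct test sequences of Heintz and Schnorr [9]. Closest to our argument are the witness sequences of Koiran [11], built from points with algebraically independent coordinates; see also Bürgisser and Cucker [2, Section 4.3]. Our contribution is to apply this idea over the field of moments. None of these results is invoked in the proofs.

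## 2. Setup and motivation

Let $X=(X_1,\dots,X_d)^\top$ be a random vector, $d\geq 2$, and let $\nu$ be the uniform distribution on the unit sphere $\mathbb{S}^{d-1}$. For $u\in\mathbb{S}^{d-1}$, the orthogonal matrix $R_u=2uu^\top-\mathrm{I}_d$ fixes $u$ and reverses the vectors orthogonal to it. As in [5], the mean of $X$ is placed at the origin, although the proofs do not use this. The set of axes of symmetry, and the set of axes accepted by a finite set of directions $\mathfrak{H}\subset\mathbb{S}^{d-1}$, are

$$
\mathcal{U}=\{u\in\mathbb{S}^{d-1}: X\overset{d}{=}R_uX\},\qquad
\mathcal{U}^{\mathfrak H}=\{u\in\mathbb{S}^{d-1}: h^\top X\overset{d}{=}h^\top R_uX\ \text{ for all } h\in\mathfrak H\}.
$$

Clearly $\mathcal{U}\subseteq\mathcal{U}^{\mathfrak H}$, so only the reverse inclusion is in question.

**Definition 1.** *The vector $X$ satisfies the Carleman condition if $m_k=\mathbb{E}\|X\|^k$ is finite for every $k\ge1$ and $\sum_{k\ge1}m_k^{-1/k}=\infty$, with the convention $1/0=\infty$.*

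We use three classical facts from probability and analysis.

- **Cramér–Wold theorem [6].** A law on $\mathbb{R}^d$ is determined by the family of all its one-dimensional projections.
- **Carleman's theorem [3].** If a real random variable $Y$ has finite moments of all orders and $\sum_{k\ge1}(\mathbb{E}Y^{2k})^{-1/(2k)}=\infty$, then no other law has the same moments as $Y$.
- The zero set of a non-zero real polynomial has Lebesgue measure zero.

We also need some vocabulary from algebra. For a subfield $K\subseteq\mathbb{R}$, let $K(s_1,\dots,s_n)$ be the smallest field containing $K$ and the real numbers $s_1,\dots,s_n$. Real numbers $a_1,\dots,a_N$ are *algebraically dependent* over $K$ if $q(a_1,\dots,a_N)=0$ for some non-zero polynomial $q$ with coefficients in $K$, and *algebraically independent* otherwise. A single number that is a root of such a polynomial is *algebraic* over $K$. This property is transitive: if $s$ is algebraic over $K$ and $b$ is algebraic over $K(s)$, then $b$ is algebraic over $K$ [12, Chapter V, §1].

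From now on, $K$ is the *field of moments* of $X$, that is, the subfield of $\mathbb{R}$ generated by the mixed moments $\mathbb{E}[X_1^{i_1}\cdots X_d^{i_d}]$. It is countable, so there are only countably many polynomials with coefficients in $K$. By the third fact above,

$$
\text{Lebesgue-almost every point of }\mathbb{R}^N\text{ has algebraically independent coordinates over }K. \tag{1}
$$

## 3. Theoretical results

### 3.1. On identification in the plane

The following is Theorem 1 of [5], without the assumption that $X$ is non-spherical. The set $\mathcal{U}$ may be empty.

**Theorem 1.** *Let $X\in\mathbb{R}^2$ satisfy the Carleman condition, and let $\mathfrak H=\{h_1,h_2\}$ consist of two independent directions with distribution $\nu$. Then $\mathcal{U}^{\mathfrak H}=\mathcal{U}$ with probability one.*

The proof rests on two standard lemmas, which we prove for completeness. The first says that some moment detects a false axis.

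**Lemma 1.** *Let $X\in\mathbb{R}^d$ satisfy the Carleman condition, and let $u\in\mathbb{S}^{d-1}\setminus\mathcal{U}$. Then, for some $k\ge1$, the homogeneous polynomial*

$$
p(h)=\mathbb{E}\big[(h^\top X)^k\big]-\mathbb{E}\big[(h^\top R_uX)^k\big],\qquad h\in\mathbb{R}^d,
$$

*is non-zero. Its coefficients lie in the field generated by $K$ and the entries of $R_u$.*

*Proof.* By the Cramér–Wold theorem, $h^\top X$ and $h^\top R_uX$ have different laws for some unit vector $h$. Both variables are bounded in absolute value by $\|X\|$. Since $m_k^{-1/k}$ is non-increasing in $k$, we have $\sum_k m_{2k}^{-1/(2k)}=\infty$. So Carleman's theorem applies, and the two variables differ in some moment. The claim about the coefficients follows by expanding the powers. $\square$

The second is the simplest case of Steinitz's exchange argument.

**Lemma 2.** *Let $a,b,s\in\mathbb{R}$. If $a$ and $b$ are algebraic over $K(s)$, then they are algebraically dependent over $K$.*

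*Proof.* If $a$ is algebraic over $K$, there is nothing to prove, so assume that it is not. Clearing denominators in an equation for $a$ over $K(s)$ gives a non-zero $q\in K[x,y]$ with $q(s,a)=0$. The polynomial $q(x,a)$ is non-zero, because no non-zero element of $K[y]$ vanishes at $a$. Hence $s$ is algebraic over $K(a)$, and by transitivity so is $b$. Clearing denominators in an equation for $b$ over $K(a)$ gives the required relation. $\square$

*Proof of Theorem 1.* Almost surely, $h_j$ is a non-zero multiple of $(1,t_j)^\top$ for $j=1,2$. The slopes $t_1,t_2$ are independent Cauchy variables, so by (1) they are almost surely algebraically independent over $K$. Fix such a pair, and suppose that $u\in\mathcal{U}^{\mathfrak H}\setminus\mathcal{U}$.

If $u$ has slope $s$, then

$$
R_u=\frac{1}{1+s^2}\begin{pmatrix}1-s^2&2s\\ 2s&s^2-1\end{pmatrix}.
$$

If $u$ is vertical, then $R_u=\operatorname{diag}(-1,1)$ and we put $s=0$. In both cases, the polynomial $p$ of Lemma 1 has coefficients in $K(s)$.

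Since $u\in\mathcal{U}^{\mathfrak H}$, we have $p(h_1)=p(h_2)=0$. By homogeneity, $p(1,t)$ is a non-zero polynomial in $t$ that vanishes at $t_1$ and $t_2$. Thus both slopes are algebraic over $K(s)$. By Lemma 2 they are algebraically dependent over $K$, a contradiction. $\square$

### 3.2. On identification in higher dimensions

To pass to $\mathbb{R}^d$, we replace Lemma 2 by its textbook generalization, the basic property of transcendence degree [12, Chapter VIII, §1]:

$$
\text{any } n+1 \text{ numbers algebraic over } K(s_1,\dots,s_n) \text{ are algebraically dependent over } K. \tag{2}
$$

This gives the statement conjectured in [5].

**Theorem 2.** *Let $X\in\mathbb{R}^d$, $d\ge2$, satisfy the Carleman condition, and let $\mathfrak H=\{h_1,\dots,h_d\}$ consist of $d$ independent directions with distribution $\nu$. Then $\mathcal{U}^{\mathfrak H}=\mathcal{U}$ with probability one.*

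*Proof.* Almost surely, each $h_j$ is a non-zero multiple of a vector $(1,t_j)$ with $t_j\in\mathbb{R}^{d-1}$. The $t_j$ are independent and have a multivariate Cauchy density. By (1), their $d(d-1)$ coordinates are almost surely algebraically independent over $K$. Fix such directions, and suppose that $u\in\mathcal{U}^{\mathfrak H}\setminus\mathcal{U}$.

Divide $u$ by one of its non-zero coordinates. The resulting vector $v$ has one coordinate equal to $1$; call the others $s_1,\dots,s_{d-1}$. The matrix $R_u=2vv^\top/(v^\top v)-\mathrm{I}_d$ has entries in $L=K(s_1,\dots,s_{d-1})$. As before, Lemma 1 gives a non-zero polynomial $p(1,t)$ over $L$, now in $d-1$ variables, that vanishes at every $t_j$.

For each $j$, substitute the coordinates of $t_j$ into this polynomial one at a time, and mark the first coordinate whose substitution produces the zero polynomial. The marked coordinate is algebraic over the field generated by $L$ and the preceding coordinates of $t_j$, which are unmarked.

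Hence all $d(d-1)$ coordinates are algebraic over the field obtained by adjoining to $K$ the numbers $s_1,\dots,s_{d-1}$ and the unmarked coordinates. The number of adjoined elements is

$$
(d-1)+d(d-2)=d(d-1)-1.
$$

By (2), the $d(d-1)$ coordinates are algebraically dependent over $K$, a contradiction. $\square$

**Remark 1.** Adding directions can only shrink $\mathcal{U}^{\mathfrak H}$, which always contains $\mathcal{U}$. Theorem 2 therefore holds for any finite sample of at least $d$ independent uniform directions. This is the identification result that [5] requires to extend the consistency of its level-set estimator beyond the plane, for absolutely continuous laws satisfying the Carleman condition.

### 3.3. A counter-example when fewer than $d$ directions are used

It is noted in [5, Section 2] that, for a centrally symmetric law, a direction accepts every axis orthogonal to it. This shows that the number of directions in Theorems 1 and 2 cannot be lowered.

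Let $X$ be a centered Gaussian vector with covariance matrix $\Sigma=\operatorname{diag}(1,2,\dots,d)$. Then $u\in\mathcal{U}$ if and only if $R_u$ commutes with $\Sigma$, that is, if and only if $u$ is an eigenvector of $\Sigma$. So $\mathcal{U}$ consists of the canonical basis vectors and their negatives.

Let $\mathfrak H=\{h_1,\dots,h_{d-1}\}$ be drawn from $\nu$, and choose a unit vector $u$ orthogonal to all these directions. Then

$$
h_j^\top R_uX=-h_j^\top X\overset{d}{=}h_j^\top X,\qquad j=1,\dots,d-1,
$$

so $u\in\mathcal{U}^{\mathfrak H}$. Almost surely, $h_1$ has no zero coordinate, and then no vector orthogonal to it belongs to $\mathcal{U}$. Thus $\mathcal{U}^{\mathfrak H}\neq\mathcal{U}$ with probability one, although $X$ satisfies the Carleman condition.
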